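# Polynomial Proper Losses and Their Regret Orders: A Threshold at Degree Six

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of a strictly proper loss controls the $L^1$ error of a probability estimate, at a rate governed by the modulus of convexity of its entropy. For a polynomial loss, the best bound that holds uniformly over the simplex has the form $C\cdot\mathrm{regret}^{1/\rho}$, where $C$ depends on the loss. With two classes, the order $\rho$ is at most the degree. We study how far this guarantee extends to strictly proper losses on $N$ classes. First, we construct a loss of degree six with order $2^{N-1}+2$, and show that the worst order in degree $m\ge6$ is $m^{\Theta(N)}$. The exponential slowdown also occurs for the 0-1 regret. Second, we prove that six is the exact threshold: every loss of degree at most five has order at most $128N^{7/2}$. Third, every permutation-invariant loss of degree $m$ has order at most $\max\{m,2m-4\}$, whatever the number of classes. Finally, for $N\ge4$, the orders that occur are exactly $2$, $3$, and the rational numbers in $[4,\infty)$.

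## 1. Introduction

A proper loss rewards a forecaster for reporting the true class probabilities (Savage, 1971; Gneiting and Raftery, 2007). The forecast is usually passed on to another task, such as classification or ranking, so one wants to know what a small regret guarantees there. Bao (2023) treated these tasks together for binary outcomes. He bounded the $L^1$ error through the modulus of convexity of the entropy and then evaluated the modulus by powers. This leads to bounds of the form

$$\|\eta-\hat\eta\|_1\le C\,R_\ell(\eta,\hat\eta)^{1/\rho},\tag{1}$$

where $\eta$ is the true probability vector, $\hat\eta$ is its estimate, and $R_\ell$ is the regret. Bao and Takatsu (2025) extended the theory to $N$ classes. They showed that strict properness is necessary and sufficient for a non-vacuous bound, and that $\rho\ge2$ for a broad class of losses.

These results limit how fast the rate can be. They leave open how slow it can be for a simple loss. A natural measure of simplicity is the degree of the loss as a polynomial in the forecast. Degree at most $m$ means that the loss has an unbiased estimate from $m$ draws of the forecast (Kimpara et al., 2023); the Brier score has degree two. For binary outcomes, a strictly proper loss of degree $m$ satisfies (1) with $\rho=m$.

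In this work, we ask how far that guarantee can be extended. Let $\rho^*(m,N)$ be the worst order of a strictly proper loss of degree at most $m$ on $N\ge3$ classes. Our first two main results (Theorems 5 and 8) are

$$2+2\big(\lfloor m/2\rfloor-1\big)^{N-2}\le\rho^*(m,N)\le m^{2N-4}\quad(m\ge4),\qquad\qquad \rho^*(5,N)\le128N^{7/2}.$$

Thus the worst order is exponential in $N$ exactly when $m\ge6$. For example, there is a strictly proper sextic loss on ten classes, with small integer coefficients in natural coordinates, under which a forecast has 0-1 regret $0.1$ and surrogate regret $4\cdot10^{-258}$ (Corollary 6). Our third main result (Theorem 9) shows that the order is at most linear in the degree if the loss treats all classes alike. We also determine all the orders that polynomial losses can have (Proposition 10).

**Related work.** Agarwal (2014) studied strongly proper losses, for which $\rho=2$. Beretta et al. (2026) found the sharp quadratic bounds for Tsallis entropies, and showed that none exists for exponents above two when $N\ge3$.

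For polynomial losses, (1) is a Łojasiewicz inequality. General effective versions of that inequality already give $\rho\le m^{O(N)}$ (Basu and Mohammad-Nezhad, 2024). Our explicit bound $m^{2N-4}$ uses the deformation method of Jeronimo and Perrucci (2010). Chains of equations $z_{j+1}=z_j^d$ are the classical source of exponential Łojasiewicz exponents (see Kollár, 1999). Our task is to realize such an exponent as the modulus of a single convex function. Error bounds for polynomials that are convex on the whole space were studied by Li (2013), whereas an entropy need only be concave on the simplex. The first step in our proof for degree five is a quantitative form of the fact that the local minima of a cubic form a convex set (Ahmadi and Zhang, 2022). To our knowledge, the exponential lower bound, the threshold, the bound under symmetry, and the list of orders are new.

## 2. Review of polynomial proper losses

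**Notation.** Let $\triangle\subset\mathbb R^N$ be the probability simplex, with vertices $e_1,\dots,e_N$, and let $V:=\{v\in\mathbb R^N:\sum_iv_i=0\}$. An unmarked norm is the $L^1$ norm. Directional derivatives are written $f'(x)[u]$ and $f''(x)[u,v]$. Polynomials on $\triangle$ are regarded as polynomials on its affine hull. Asymptotic notation in $\varepsilon$ refers to $\varepsilon\to0+$. Positive constants $c,C$ may depend on the loss and may change between lines.

**Proper losses.** A loss $\ell(y,\hat\eta)$ has pointwise risk $L_\ell(\eta,\hat\eta):=\sum_y\eta_y\ell(y,\hat\eta)$. It is *proper* if $\hat\eta=\eta$ minimizes this risk for every $\eta$, and *strictly proper* if the minimizer is unique. It has *degree at most $m$* if every $\ell(y,\cdot)$ is a polynomial of degree at most $m$. Throughout, $m\ge2$.

Let $f(\eta):=-L_\ell(\eta,\eta)$ be the negative entropy of a polynomial proper loss. Properness says that the affine function $-L_\ell(\cdot,\hat\eta)$ supports $f$ at $\hat\eta$. This gives Savage's representation

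$$\ell(y,\hat\eta)=-f(\hat\eta)-f'(\hat\eta)[e_y-\hat\eta],\tag{2}$$

first in the interior and then everywhere by continuity. Comparing leading terms shows that $f$ and $\ell$ have the same degree when $\deg f\ge2$. Conversely, (2) turns any polynomial that is convex on $\triangle$ into a proper loss. This loss is strictly proper exactly when $f$ is strictly convex on $\triangle$.

**Regret.** The regret and the midpoint Jensen gap are

$$R_\ell(p,q):=L_\ell(p,q)-L_\ell(p,p)=f(p)-f(q)-f'(q)[p-q],\qquad J(p,q):=\frac{f(p)+f(q)}2-f\Big(\frac{p+q}2\Big).$$

The *modulus of convexity* is $\delta_f(\varepsilon):=\min\{J(p,q):p,q\in\triangle,\ \|p-q\|\ge\varepsilon\}$. Shrinking a segment about its midpoint does not increase $J$, so the minimum is attained at distance exactly $\varepsilon$. The regret bound of Bao (2023) and Bao and Takatsu (2025) is $\delta_f(\|p-q\|)\le\frac12R_\ell(p,q)$.

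## 3. Main results

We first define the order and then prove the three main results. Supporting proofs are given in Appendix A.

### 3.1. Preparation: Regret orders

A univariate polynomial $g$ of degree at most $n$ satisfies

$$\max_I|g|\ge c_n\,(|I|/|I'|)^n\max_{I'}|g|\qquad\text{for intervals }I\subset I'.\tag{3}$$

To see this, rescale $I$ to $[0,1]$ and bound the coefficients by the maximum norm.

**Lemma 1** *Let $\ell$ be a proper loss of degree at most $m$. The three quantities*

$$J(p,q),\qquad R_\ell(p,q),\qquad\max_{x\in[p,q]}f''(x)[p-q,p-q]$$

*agree up to factors depending only on $m$. If $[p,q]\subset[p',q']\subset\triangle$ and $p\ne q$, then*

$$J(p,q)\ge c_m\big(\|p-q\|/\|p'-q'\|\big)^mJ(p',q').\tag{4}$$

**Proposition 2** *For every strictly proper polynomial loss, there are $c>0$ and a rational $\rho\ge2$ such that $\delta_f(\varepsilon)\sim c\varepsilon^\rho$. This $\rho$ is the smallest number for which (1) holds on $\triangle\times\triangle$ with some constant. Moreover, the Simonenko order function $\varepsilon(\delta_f^{\star\star})'(\varepsilon)/\delta_f^{\star\star}(\varepsilon)$ of the convex envelope $\delta_f^{\star\star}$ tends to $\rho$.*

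Both exponents in the polynomial rate evaluation of Bao (2023, Theorem 10) therefore converge to $\rho$ as the range of that evaluation shrinks.

**Definition 3 (Regret order)** *The number in Proposition 2 is the* order *$\rho(\ell)$. Its supremum over strictly proper losses of degree at most $m$ on $N$ classes is $\rho^*(m,N)$.*

### 3.2. Main result 1: Exponential orders from degree six

For $N\ge3$, use the affine coordinates

$$t:=\eta_1-\eta_2,\qquad z:=(\eta_1+\eta_2,\eta_3,\dots,\eta_{N-1})\in\mathbb R^{N-2}.$$

The simplex becomes $\{z\in Z,\ |t|\le z_1\}$, where $Z:=\{z\ge0:\sum_jz_j\le1\}$. The range of $t$ collapses to a point when $z_1=0$. The curvature in the direction of $t$ can therefore vanish there without destroying strict convexity.

**Lemma 4** *Let $g=\sum_jh_j^2$ be a sum of squares of polynomials in $z$, and let $\theta>0$. Suppose that $g(z)\ge cz_1^\theta$ on $Z$ and that $\min\{g(z):z\in Z,\ z_1=\varepsilon\}=O(\varepsilon^\theta)$. For all large $A$, the polynomial*

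$$f:=A\|z\|_2^2+t^2g(z)$$

*generates a strictly proper loss of order $2+\theta$.*

**Proof** Fix a direction $(a,\zeta)$ in the coordinates $(t,z)$. For $h=h_j$, write $h'$ and $h''$ for its derivatives along $\zeta$. Since $|t|\le1$, the second derivative of $t^2h^2$ in this direction is

$$2a^2h^2+8at\,hh'+2t^2(h')^2+2t^2hh''\ \ge\ a^2h^2-14(h')^2-2|hh''|.$$

The last two terms are $O(\|\zeta\|_2^2)$, uniformly on $Z$. For large $A$, we obtain

$$f''(t,z)[(a,\zeta),(a,\zeta)]\ge a^2g(z)+\|\zeta\|_2^2.\tag{5}$$

Hence $f$ is convex on $\triangle$.

Suppose that $p-q$ has coordinates $(a,\zeta)$. Both endpoints satisfy $|t|\le z_1$, so their midpoint has $z_1\ge|a|/2$. Lemma 1 and (5) give

$$J(p,q)\ge c\big(|a|^{2+\theta}+\|\zeta\|_2^2\big)\ge c\|p-q\|^{2+\theta}.$$

This proves strict convexity and $\rho\le2+\theta$. Conversely, let $z$ minimize $g$ subject to $z_1=\varepsilon$. The points $(\pm\varepsilon,z)$ are at distance $2\varepsilon$, and their Jensen gap is $\varepsilon^2g(z)=O(\varepsilon^{2+\theta})$. ∎

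**Theorem 5 (Exponential orders)** *For $m\ge4$ and $N\ge3$,*

$$2+2\big(\lfloor m/2\rfloor-1\big)^{N-2}\le\rho^*(m,N)\le m^{2N-4}.$$

*In particular, $\rho^*(6,N)\ge2^{N-1}+2$, and $\rho^*(m,N)=m^{\Theta(N)}$ for $m\ge6$.*

**Proof** Put $d:=\lfloor m/2\rfloor-1$, $k:=N-2$, and $z_{k+1}:=0$. Define

$$g(z):=\sum_{j=1}^k(z_j^d-z_{j+1})^2.\tag{6}$$

The map $s\mapsto s^n$ is $n$-Lipschitz on $[0,1]$. Telescoping therefore gives

$$z_1^{d^k}=\sum_{j=1}^k\Big((z_j^d)^{d^{k-j}}-z_{j+1}^{d^{k-j}}\Big)\le\sum_{j=1}^kd^{k-j}|z_j^d-z_{j+1}|\le C\sqrt{g(z)}.$$

At $z_j=\varepsilon^{d^{j-1}}$, we have $g(z)=\varepsilon^{2d^k}$. Lemma 4 applies with $\theta=2d^k$, and its entropy has degree $2d+2\le m$. This proves the lower bound. The upper bound is proved in Appendix A.3. ∎

For (6), the negative terms in the proof of (5) sum to at most $(30d^2+28)\|\zeta\|_2^2$ in absolute value. Thus $A=30d^2$ suffices.

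The slowdown also reaches classification. Let $R_{01}(\eta,\hat\eta):=\max_y\eta_y-\eta_{\hat y}$, where $\hat y$ is the most likely class under $\hat\eta$.

**Corollary 6 (0-1 regret)** *For every $N\ge4$, there is a strictly proper loss of degree six with the following property. For each $s\in(0,1/4]$, some $\eta,\hat\eta\in\triangle$ satisfy*

$$R_{01}(\eta,\hat\eta)=s\qquad\text{and}\qquad R_\ell(\eta,\hat\eta)=4s^{2^{N-2}+2}.$$

**Proof** Use the coordinates $t=\eta_1-\eta_2$, $z=(\eta_1+\eta_2,\eta_3,\dots,\eta_{N-2})$, and $z_0=\eta_{N-1}-\eta_N-t$. Take $g$ from (6) with $d=2$ and $k=N-3$, and set

$$f:=z_0^2+120\|z\|_2^2+t^2g(z).$$

The proof of Lemma 4 shows that $f$ is strictly convex, since the extra coordinate enters through a square.

Let $\eta$ and $\hat\eta$ both have $z_0=0$ and $z_j=s^{2^{j-1}}$, with $t=s$ and $t=-s$, respectively. The first $N-2$ classes have total mass at most $1/3$. Hence the most likely class is $N-1$ under $\eta$ and $N$ under $\hat\eta$, and $R_{01}=\eta_{N-1}-\eta_N=s$. Only $t$ varies between the two points, so $R_\ell=(2s)^2g(z)$. ∎

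### 3.3. Main result 2: Polynomial orders up to degree five

The construction above needs degree six to square a variable at each link of the chain. We now show that no construction of lower degree has exponential order. The proof uses the following algebraic fact.

**Lemma 7** *Let $P$ be a homogeneous real polynomial in $\tau_0,\dots,\tau_3$ of degree $n<k+\lfloor k/2\rfloor$. Then $P$ has at most one representation*

$$P=\sum_{i<j}A_{ij}\,(\tau_i-\tau_j)^k$$

*in which every $A_{ij}$ is zero or homogeneous of degree $n-k$.*

**Theorem 8 (Polynomial orders)** *Every strictly proper loss of degree at most five on $N$ classes has order at most $128N^{7/2}$.*

We follow the flattest segments as their length tends to zero. If the order is large, the curvature along such a segment stays small when the segment is displaced by the first few derivatives of this family. We multiply the number of these derivatives by about $3/2$ while losing only a factor of four in the exponent. After $O(\log N)$ rounds all derivatives are covered, and this produces an exactly flat segment.

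**Proof** Homogenize $f$ and write $f(y)=T(y,y,y,y,y)$ for a symmetric 5-linear form $T$ on $\mathbb R^N$. For $y\in\triangle$, the form $T(y,y,y,\cdot,\cdot)=f''(y)/20$ is positive semidefinite on $V$.

We work with germs of semialgebraic functions of $\varepsilon$ at $0+$ (Bochnak et al., 1998). Each is a convergent Puiseux series. Let $\mathcal O$ be the ring of bounded germs, and let $D:=\varepsilon\,\mathrm d/\mathrm d\varepsilon$. A nonzero germ $b$ with leading exponent $\nu(b)$ satisfies

$$D^jb=\big(\nu(b)^j+o(1)\big)\,b.\tag{7}$$

In particular, $D$ preserves every estimate $b=O(\varepsilon^r)$.

Choose semialgebraic $x=x(\varepsilon)$ and $w=w(\varepsilon)$ with $x\pm w\in\triangle$, $\|w\|=\varepsilon$, and $J(x-w,x+w)=\delta_f(2\varepsilon)$. Define

$$\varphi(y):=T(w,w,y,y,y),\qquad Q(h):=T(w,w,x,h,h).$$

By Lemma 1, the cubic $t\mapsto\varphi(x+tw)$ is $O(\varepsilon^\rho)$ on $[-1,1]$. So are its coefficients, and hence $\varphi(x)$ and $Q(w)$ are $O(\varepsilon^\rho)$.

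Let $\mathcal A$ consist of the $V$-valued germs $h$ with $h_i=O(x_i)$ for every $i$. By (7) and $|w_i|\le x_i$, it contains $D^jw$ for $j\ge0$ and $D^jx$ for $j\ge1$. For $0<r\le\rho$, put

$$W_r:=\{h\in\mathcal A:Q(h)=O(\varepsilon^r)\}.$$

*Step 1: nearly flat displacements.* We claim that $W_r$ is an $\mathcal O$-module and that

$$T(w,a,b,c,v)=O(\varepsilon^{r/2})\qquad\text{for }a,b,c\in W_r\cup\{x\}\text{ and }v\in V.\tag{8}$$

Since $\varphi$ is cubic,

$$\varphi(x+h)+\varphi(x-h)=2\varphi(x)+6Q(h).\tag{9}$$

This identity is where degree five is essential. If $h\in\mathcal A$, then $x\pm\lambda h\in\triangle$ for some real $\lambda>0$. As $\varphi\ge0$ on $\triangle$, (9) gives $Q(h)\ge-O(\varepsilon^\rho)$. Together with $Q(h+h')+Q(h-h')=2Q(h)+2Q(h')$, this shows that $W_r$ is closed under addition. It is clearly closed under multiplication by $\mathcal O$.

Take $h_1,h_2,h_3\in W_r$ and $y=x+\sum_i\lambda_ih_i$, with the real numbers $\lambda_i$ small. Equation (9) gives $0\le\varphi(y)=O(\varepsilon^r)$. By the Cauchy–Schwarz inequality,

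$$T(w,y,y,y,v)^2\le\varphi(y)\,T(y,y,y,v,v)=O(\varepsilon^r).$$

Interpolation in the $\lambda_i$ bounds each coefficient of $T(w,y,y,y,v)$, which proves (8).

Below, we differentiate such estimates with $v$ fixed. Afterwards we may replace $v$ by any bounded $V$-valued germ, by linearity.

*Step 2: first derivatives.* Let $\mathsf H(k,r)$ be the statement

$$D^jw\in W_r\ \ (0\le j<k)\qquad\text{and}\qquad D^jx\in W_r\ \ (1\le j<k).$$

We prove $\mathsf H(2,\rho/4)$. Since $w\in W_\rho$, (8) applies to $T(w,w,w,w,v)$ and $T(w,w,w,x,v)$. Differentiation gives

$$T(w,w,w,Dw,v)=O(\varepsilon^{\rho/2}),\qquad3T(w,w,Dw,x,v)+T(w,w,w,Dx,v)=O(\varepsilon^{\rho/2}).$$

Take $v=Dx$ in the first estimate and $v=Dw$ in the second. It follows that $Dw\in W_{\rho/2}$.

Now (8) shows that $T(w,w,x,x,v)$ and $T(w,Dw,x,x,v)$ are $O(\varepsilon^{\rho/4})$. Differentiating the former gives $T(w,w,x,Dx,v)=O(\varepsilon^{\rho/4})$. The choice $v=Dx$ yields $Dx\in W_{\rho/4}$.

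*Step 3: amplification.* For $k\ge2$ and $k':=k+\lfloor k/2\rfloor$, we claim that

$$\mathsf H(k,r)\ \Longrightarrow\ \mathsf H(k',r/4).\tag{10}$$

For a vector $a$ of bounded germs, define the formal series $a(\tau):=\sum_{j\ge0}D^ja\,\tau^j/j!$. For $a,b\in\{w,x\}$ and fixed $v\in V$, put

$$G_{ab}:=T\big(w(\tau_0),w(\tau_1),a(\tau_2),b(\tau_3),v\big).$$

With $D$ acting on coefficients, the Leibniz rule gives $DG_{ab}=(\partial_0+\dots+\partial_3)G_{ab}$.

Reduce the coefficients modulo the ideal $O(\varepsilon^\sigma)$, for some $\sigma>0$. If the reduced series is nonzero, its lowest homogeneous part is killed by $\partial_0+\dots+\partial_3$. Applying a suitable real linear functional to its coefficients gives a nonzero real homogeneous polynomial $P$. We call $P$ a *leading form*. It inherits the symmetries and the vanishing coefficients of the reduced series, and it satisfies

$$P(\tau_0,\tau_1,\tau_2,\tau_3)=P(0,\tau_1-\tau_0,\tau_2-\tau_0,\tau_3-\tau_0).\tag{11}$$

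First reduce $G_{wx}$ modulo $O(\varepsilon^{r/2})$, and suppose that it has a leading form $P$ of degree below $k'$. By $\mathsf H(k,r)$ and (8), every monomial of $P(0,\tau_1,\tau_2,\tau_3)$ has an exponent of at least $k$. By (11), $P$ has a representation as in Lemma 7 that uses only pairs containing the index $0$. Since $P$ is symmetric in $\tau_0,\tau_1,\tau_2$, the same holds for the indices $1$ and $2$. The representation is unique and no pair contains all three indices, so $P=0$, a contradiction.

The coefficients of $\tau_2^j$ now give $T(w,w,D^jw,x,v)=O(\varepsilon^{r/2})$ for $j<k'$. Taking $v=D^jw$ shows that $D^jw\in W_{r/2}$ for $j<k'$.

Next reduce $G_{xx}$ modulo $O(\varepsilon^{r/4})$, and again suppose that it has a leading form $P$ of degree below $k'$. Every exponent of $\tau_1$ is then below $k'$. By (8) with $r/2$ in place of $r$, every monomial of $P(0,\tau_1,\tau_2,\tau_3)$ is divisible by $\tau_2^k$ or $\tau_3^k$. Hence $P$ has a representation that uses only the pairs $\{0,2\}$ and $\{0,3\}$. By symmetry in $\tau_0,\tau_1$, it also has one that uses only $\{1,2\}$ and $\{1,3\}$. Lemma 7 again forces $P=0$.

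The coefficients of $\tau_3^j$, with $v=D^jx$, give $D^jx\in W_{r/4}$ for $1\le j<k'$. This proves (10).

Since $k'-1\ge\frac32(k-1)$, applying (10) $s:=\lceil\log_{3/2}N\rceil$ times after Step 2 yields

$$\mathsf H(N+1,r)\quad\text{with}\quad r:=4^{-s-1}\rho.\tag{12}$$

*Step 4: all derivatives.* For $a\in\mathcal O^N$, let $\Lambda(a)$ be the $\mathcal O$-span of all $D^ja$, $j\ge0$. By Gaussian elimination, the real span of the coordinates of $a$ has a basis $b_1,\dots,b_n$ with distinct leading exponents, where $n\le N$. Write

$$a=\sum_lb_la_l\qquad\text{with }a_l\in\mathbb R^N.\tag{13}$$

By (7), the matrix expressing $a,Da,\dots,D^{n-1}a$ through the vectors $b_la_l$ tends to an invertible Vandermonde matrix. It is therefore invertible over $\mathcal O$. Consequently, $\Lambda(a)$ is generated by the $b_la_l$, and also by the $D^ja$ with $j<N$.

It follows from (12) that $\Lambda(w)$ and $\Lambda(Dx)$ lie in $W_r$. By (8), every $G_{ab}$ vanishes at $\tau_0=0$ modulo $O(\varepsilon^{r/2})$. By (11) it has no leading form, so it vanishes modulo that ideal. Thus

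$$T(\omega,\omega,y,y,v)=O(\varepsilon^{r/2})\qquad\text{for }\omega\in\Lambda(w),\ y\in\Lambda(w)+\Lambda(x),\ v\in V.\tag{14}$$

*Step 5: an exactly flat segment.* Suppose that $r>8$. Let $u:=\lim w/\varepsilon$ and $x^0:=\lim x$. The term of (13) with the smallest exponent shows that $\varepsilon u\in\Lambda(w)$.

Write $x=\sum_lb_la_l$ as in (13). Let $E\subset\mathbb R^N$ be spanned by $u$ and those $a_l$ with $\nu(b_l)\le1$. Then $x^0\in E$ and $\varepsilon E\subset\Lambda(w)+\Lambda(x)$. For $y\in E$ and $v\in V$, (14) gives $\varepsilon^4T(u,u,y,y,v)=O(\varepsilon^{r/2})$. Hence $T(u,u,y,y,v)=0$.

The cubic $T(u,u,y,y,y)$ is therefore constant on $E\cap\triangle$. Its value at $x^0$ is $\lim\varphi(x)/\varepsilon^2=0$. We conclude that $f''(y)[u,u]=0$ on $E\cap\triangle$.

Finally, put $\bar x:=\sum_{\nu(b_l)\le1}b_la_l$. The leading exponents of the $b_l$ are distinct. Hence $\bar x_i=0$ if $x_i=o(\varepsilon)$, and $\bar x_i\sim x_i>0$ otherwise. In the first case $u_i=0$, because $|w_i|\le x_i$. For a fixed small $\varepsilon$, normalizing $\bar x$ gives a point of $E\cap\triangle$ whose support contains that of $u$.

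A short segment through this point in direction $u$ lies in $E\cap\triangle$, and $f$ is affine on it. This contradicts strict convexity. Therefore $r\le8$, and

$$\rho\le8\cdot4^{s+1}\le128N^{\log_{3/2}4}\le128N^{7/2}.\qquad∎$$

### 3.4. Main result 3: Dimension-free orders under symmetry

Call a loss *symmetric* if its entropy is invariant under all permutations of the classes. For a polynomial, this invariance extends beyond the simplex to its affine hull. The next proof uses it there.

**Theorem 9 (Symmetric losses)** *For every $N$, a symmetric strictly proper loss of degree at most $m$ has order at most $\max\{m,2m-4\}$.*

**Proof** Suppose that $\rho>r:=\max\{m,2m-4\}$. Choose segments of lengths $\varepsilon_n\to0$ with Jensen gaps $o(\varepsilon_n^r)$. Passing to a subsequence, assume that their midpoints $x^n$ tend to $x$ and that their unit directions $u^n$ tend to $u$. Put $\varphi_n(y):=f''(y)[u^n,u^n]$. By Lemma 1,

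$$\varphi_n=o(\varepsilon_n^{r-2})\quad\text{uniformly on the $n$th segment}.\tag{15}$$

Since $r\ge m$, (3) shows that $f$ is affine on the whole line $x+\mathbb Ru$. By strict convexity, this line meets $\triangle$ only at $x$. Hence $u$ has both a positive and a negative entry among the coordinates where $x$ vanishes. Fix $j$ with $x_j>0$. We can then choose $i$ with $x_i=0$ and $u_i\notin\{0,u_j\}$.

Put $v:=e_i-e_j$ and $\psi(t):=f'(x+tu)[v]$. This polynomial has three properties.

- It has a real zero. Coordinates $i$ and $j$ coincide somewhere on the line, and symmetry makes the derivative along $v$ vanish there.
- $\psi(0)<0$. The function $f$ is strictly convex on $[x,x+x_jv]$ and has equal values at the endpoints.
- $\psi'(0)=f''(x)[u,v]=0$. This follows from $f''(x)[u,u]=0$ and the Cauchy–Schwarz inequality.

Thus $\psi''$ is a nonzero polynomial of degree at most $m-3$. For $m=2$ this is already a contradiction, so let $m\ge3$.

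The polynomials $t\mapsto\varphi_n'(x^n+tu^n)[v]$ converge to $\psi''$. By (3), for large $n$, some point $y^n$ in the middle half of the $n$th segment satisfies $|\varphi_n'(y^n)[v]|\ge c\varepsilon_n^{m-3}$. Also, $y^n_i\ge\varepsilon_n|u_i^n|/4$ and $y_j^n\to x_j$. Hence $y^n\pm\sigma v\in\triangle$ for $0\le\sigma\le c'\varepsilon_n$.

As in the proof of Glaeser's (1963) inequality, Taylor's formula and $\varphi_n\ge0$ on $\triangle$ give

$$\varphi_n(y^n)\ge c\sigma\varepsilon_n^{m-3}-C\sigma^2.$$

Take $\sigma$ to be a small multiple of $\min\{\varepsilon_n,\varepsilon_n^{m-3}\}$. Then $\varphi_n(y^n)\ge c\varepsilon_n^{r-2}$, contradicting (15). ∎

## 4. Examples of regret orders

**Binary entropies.** For $N=2$, Lemma 1 shows that the order is two plus the largest multiplicity of a zero of $f''$ on the simplex, or two if there is no zero. It is thus an integer no larger than $m$. The choice $f=\eta_1^m$ gives $\rho^*(m,2)=m$.

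**Power entropies.** Let $f=\sum_i\eta_i^m$ and $N\ge3$. The midpoint of $p$ and $q$ has $i$th coordinate at least $|p_i-q_i|/2$, so Lemma 1 gives $J(p,q)\ge c\|p-q\|^m$. The points $\varepsilon e_1+(1-\varepsilon)e_3$ and $\varepsilon e_2+(1-\varepsilon)e_3$ have gap $O(\varepsilon^m)$. The order is therefore $m$. Theorem 9 is exact for $m\le4$, and within a factor of two for all $m$.

**Cubic entropies.** Let $f$ be strictly convex of degree at most three. Then $f''(x)=\sum_ix_if''(e_i)$, and each summand is positive semidefinite on $V$. For a unit vector $u\in V$, the point $|u|:=(|u_i|)_i$ is the midpoint of the segment $[\,|u|-u,|u|+u\,]\subset\triangle$. On this segment, $f''[u,u]$ is affine, nonnegative, and not identically zero. Hence $f''(|u|)[u,u]>0$, and compactness gives a uniform lower bound $c$.

If $p-q=\varepsilon u$, the midpoint $x$ of $p$ and $q$ satisfies $x\ge\varepsilon|u|/2$ coordinatewise. Therefore $f''(x)[u,u]\ge c\varepsilon/2$. Together with the previous examples, this gives $\rho^*(3,N)=3$ for every $N$.

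**Entropies of fractional order.** Let $N\ge4$, let $1\le a\le b$ be integers, and put

$$g(z):=(z_1-z_2^a)^2+z_2^{2b},\qquad\theta:=2b/a.$$

If $z_2^a\le z_1/2$, then $g\ge z_1^2/4\ge z_1^\theta/4$. Otherwise, $g\ge(z_1/2)^\theta$. At $z_2=z_1^{1/a}$, we have $g=z_1^\theta$. Lemma 4 yields order $2+2b/a$, which can be any rational number in $[4,\infty)$.

## 5. Discussion

**Hierarchy of polynomial losses.** Bao (2023) proposed ranking proper losses by the exponents of their moduli. For polynomial losses, the limiting levels of this hierarchy can be listed completely.

**Proposition 10** *For every $N\ge4$, the set of orders of strictly proper polynomial losses on $N$ classes is*

$$\{2,3\}\cup\big(\mathbb Q\cap[4,\infty)\big).$$

**The role of rare classes.** Suppose that every nonzero coordinate of $\eta$ is at least $\kappa$. The ray from $\eta$ through $\hat\eta$ travels a distance of at least $\kappa$ before leaving $\triangle$. By (4),

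$$R_\ell(\eta,\hat\eta)\ge c_m\,\delta_f(\kappa)\,\|\eta-\hat\eta\|^m.$$

At each fixed true distribution, the order is therefore at most $m$. Exponential orders arise only as the true probabilities of some classes approach zero. Corollary 6 shows that such classes can nevertheless spoil the decision between the two most likely classes.

**Limitation of this work.** Our bounds concern exponents, and their constants depend on the loss and on $N$. Three quantitative questions remain open. In degrees four and five, we prove a polynomial upper bound but do not know whether the worst order is unbounded in $N$. In higher degrees, the exponents $N-2$ and $2N-4$ in Theorem 5 do not match. For symmetric losses with $m\ge5$, we do not know whether the order can exceed $m$.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

The polynomial $g(t):=f''(q+t(p-q))[p-q,p-q]$ has degree at most $m-2$ and is nonnegative on $[0,1]$. Taylor's formula gives

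$$R_\ell(p,q)=\int_0^1(1-t)\,|g(t)|\,\mathrm dt,\qquad J(p,q)=\frac12\int_0^1\min\{t,1-t\}\,|g(t)|\,\mathrm dt.$$

These two integrals and $\max_{[0,1]}|g|$ are norms on a space of dimension $m-1$, so they are equivalent. Inequality (4) follows by applying (3), with $n=m-2$, to the second derivative along the common line. ∎

### A.2. Proof of Proposition 2

The function $\delta_f$ is semialgebraic by the Tarski–Seidenberg theorem. It is positive on $(0,2]$ by strict convexity and compactness, and it is $O(\varepsilon^2)$ by Lemma 1. Its Puiseux expansion gives $\delta_f(\varepsilon)\sim c\varepsilon^\rho$ with $\rho\ge2$ rational. Since $R_\ell$ and $J$ are comparable, $\rho$ is the smallest number for which (1) holds.

Fix $c'\in(0,c)$. Consider the convex function that equals $c'\varepsilon^\rho$ up to a point $\varepsilon_0$ and then continues along its tangent line. For small enough $\varepsilon_0$, it lies below $\delta_f$ on $[0,2]$. Hence $\delta_f^{\star\star}(\varepsilon)\sim c\varepsilon^\rho$.

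By convexity, the one-sided derivatives of $\delta_f^{\star\star}$ at $\varepsilon$ lie between its difference quotients over $[(1-\lambda)\varepsilon,\varepsilon]$ and $[\varepsilon,(1+\lambda)\varepsilon]$. Letting $\varepsilon\to0$ and then $\lambda\to0$ shows that the Simonenko order function tends to $\rho$. ∎

### A.3. Proof of the upper bound in Theorem 5

Put $n_0:=m^{2N-4}$. It suffices to prove $J(p,q)\ge c\|p-q\|^{n_0}$ for boundary points $p,q$ of $\triangle$. Indeed, every segment extends to one with boundary endpoints, and (4) transfers the bound because $n_0\ge m$.

Fix indices $a,b,i$. Let $\mu(\varepsilon)>0$ be the minimum of $J$ on the polytope

$$\{(p,q)\in\triangle\times\triangle:p_a=q_b=0,\ p_i-q_i=\varepsilon\},$$

whenever it is nonempty. By compactness and the symmetry of $J$, it is enough to show that $\mu(\varepsilon)\ge c\varepsilon^{n_0}$ for small $\varepsilon$.

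Choose a minimal face of this polytope that contains a minimizer. All minimizers on this face lie in its relative interior. Its affine hull is obtained by setting further coordinates to zero, and there are finitely many such patterns. After discarding finitely many values of $\varepsilon$, the equation $p_i-q_i=\varepsilon$ is independent of the other equations of the pattern. The affine hull then has coordinates $\xi\in\mathbb R^k$, with $k\le2N-5$, in which $J=h(\xi,\varepsilon)$. Here $h$ is a polynomial of total degree at most $m$ that depends only on the pattern.

Minimize

$$h(\xi,\varepsilon)+\frac1{\lambda(m+1)}\sum_j\xi_j^{m+1}$$

on the face. As $\lambda\to\infty$, the value of $h$ at a minimizer tends to $\mu(\varepsilon)$. For large $\lambda$, the minimizer lies in the relative interior and therefore satisfies $\xi_j^m=-\lambda\,\partial_jh$ for every $j$.

Each of these substitutions lowers the total degree in $(\xi,\varepsilon)$. Applying them repeatedly gives, at the minimizer,

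$$h\,\xi^\alpha=\sum_\beta M_{\alpha\beta}(\varepsilon,\lambda)\,\xi^\beta\qquad\big(\alpha,\beta\in\{0,\dots,m-1\}^k\big).$$

The polynomials $M_{\alpha\beta}$ depend only on the pattern, and $\deg_\varepsilon M_{\alpha\beta}\le m+|\alpha|-|\beta|$. The vector $(\xi^\beta)_\beta$ has an entry equal to one, so the value of $h$ is an eigenvalue of $M$.

The polynomial $\det(XI-M)$ is monic in $X$ and has degree at most $m\cdot m^k\le n_0$ in $\varepsilon$. Let $F(X,\varepsilon)\ne0$ be its leading coefficient as a polynomial in $\lambda$. Letting $\lambda\to\infty$ gives $F(\mu(\varepsilon),\varepsilon)=0$.

Since $\mu(\varepsilon)>0$, we may divide $F$ by a power of $X$ and assume that $F(0,\cdot)\ne0$. For small $\varepsilon$, we then have

$$c\varepsilon^{n_0}\le|F(0,\varepsilon)|=|F(0,\varepsilon)-F(\mu(\varepsilon),\varepsilon)|\le C\mu(\varepsilon).$$

There are finitely many patterns, so the constants can be chosen uniformly. ∎

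### A.4. Proof of Lemma 7

The case $n<k$ is trivial. Otherwise put $e:=n-k$, so that $2e+2\le k$. Suppose that $\sum_{i<j}A_{ij}(\tau_i-\tau_j)^k=0$, and fix a pair $i<j$.

Every other summand has degree at most $e$ in $\tau_i$ or in $\tau_j$. The operator $\partial_i^{e+1}\partial_j^{e+1}$ kills those summands, so it also kills $A_{ij}(\tau_i-\tau_j)^k$.

If $A_{ij}\ne0$, the factor $\tau_i-\tau_j$ has multiplicity at least $k\ge2e+2$ in this product. Each application of $\partial_i$ or $\partial_j$ lowers a positive multiplicity by exactly one. The result is therefore nonzero, a contradiction. ∎

### A.5. Proof of Proposition 10

All the listed orders occur in Section 4, and every order is a rational number in $[2,\infty)$. It remains to exclude the intervals $(2,3)$ and $(3,4)$.

For a unit vector $u\in V$, write $\varphi_u(y):=f''(y)[u,u]$. Call $(x,u)$ *degenerate* if $x\in\triangle$ and $\varphi_u(x)=0$. If no degenerate pair exists, compactness gives $\rho=2$.

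For a degenerate pair, put $\gamma_i:=\varphi_u'(x)[e_i-x]\ge0$. Consider the segment

$$y(t):=x+\varepsilon\sum_i(|u_i|+tu_i)(e_i-x),\qquad|t|\le1.$$

It lies in $\triangle$, has direction $u$, and has length $2\varepsilon$. On it, $\varphi_u=O(\varepsilon)$, so $\rho\ge3$ by Lemma 1. If $\gamma_i=0$ whenever $u_i\ne0$, then $\varphi_u=O(\varepsilon^2)$ on the segment, and $\rho\ge4$.

In the remaining case, every degenerate pair has an index $i$ with $u_i\ne0$ and $\gamma_i>0$. Suppose that $\rho>3$. Choose segments of lengths $\varepsilon_n\to0$ with gaps $o(\varepsilon_n^3)$, whose midpoints $x^n$ and unit directions $u^n$ converge. By Lemma 1, $\varphi_{u^n}(x^n)=o(\varepsilon_n)$, so the limit $(x,u)$ is degenerate.

Take its index $i$, and put $\lambda_n:=\varepsilon_n|u_i^n|/2\le x_i^n$. We can write $x^n=(1-\lambda_n)y^n+\lambda_ne_i$ with $y^n\in\triangle$ and $y^n\to x$. The mean value theorem gives

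$$\varphi_{u^n}(x^n)=\varphi_{u^n}(y^n)+\lambda_n\big(\gamma_i+o(1)\big)\ge c\varepsilon_n.$$

This is a contradiction, so $\rho=3$. ∎
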